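# Additive Trend Filtering with Dependent Inputs: The Oracle Property and Its Exact Breakdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the first-order behavior of additive trend filtering of order $k\ge1$, additive smoothing splines, and other convex penalized additive estimators, for dimensions $d$ up to the critical order $n^{(2k+2)/(2k+3)}$. The input distribution may be any mixture of smooth, positive product densities, so all $d$ inputs may be correlated through common factors. Below the critical order, all but a vanishing fraction of the fitted components agree with the univariate estimates that know the other components. This threshold is sharp. At the critical order, all but a vanishing fraction are jointly equivalent to independent, weighted univariate estimates in heteroscedastic Gaussian noise. The weights and variances solve two equations on the latent space, which also give the law of the prediction error. When most pairs of inputs are nearly independent, the equations become scalar and dependence has no first-order effect.

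## 1 Introduction

Consider the additive model

$$Y^i=\mu_0+\sum_{j=1}^d f_{0j}(X^i_j)+\epsilon^i,\qquad i=1,\dots,n,$$

with inputs in $[0,1]^d$, and the estimator that minimizes

$$\frac12\sum_{i=1}^n\Big(Y^i-\mu-\sum_{j=1}^d f_j(X^i_j)\Big)^2+\sum_{j=1}^dP_j(f_j).\tag{1}$$

The penalty $P_j(f)=\lambda_j\mathrm{TV}(f^{(k)})$ gives additive locally adaptive splines, whose discrete version is additive trend filtering. Sadhanala and Tibshirani (2019) proved the error rate $dn^{-(2k+2)/(2k+3)}$ for the total fit, for $d$ up to a small multiple of $n^{(2k+2)/(2k+3)}$. For growing $d$ they used a constrained form and independent inputs, remarking that an incoherence bound would suffice.

The purpose of the method is for each component to inherit the local adaptivity of univariate trend filtering. A rate for the sum does not say whether this happens, or what dependence among the inputs does to a component. We answer both questions by identifying the univariate problem that a fitted component solves.

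### 1.1 Review: the oracle property

An additive estimator has the *oracle property* if its components behave as though the others were known. For fixed $d$, this holds for smooth backfitting (Mammen, Linton and Nielsen, 1999) and additive isotonic regression (Mammen and Yu, 2007). For penalized least squares with two components, van de Geer and Muro (2014) obtain oracle rates. Gregory, Mammen and Wahl (2021) construct two-step oracle estimators under sparsity, and Tan and Zhang (2019) give rates for sparse total variation models.

For growing $d$ without sparsity, Jirak, Meister and Rohde (2026) prove asymptotic equivalence to white noise, and Ferrere, Gamboa and Loubes (2026) derive minimax rates. Both restrict the growth of $d$. Both also bound the joint density above and below uniformly in $d$, which excludes even a fixed one-factor model.

### 1.2 Review: exact asymptotics

In Gaussian linear models with proportionally many parameters, the risk of convex estimators is given by scalar fixed point equations (Bayati and Montanari, 2012; Thrampoulidis, Oymak and Hassibi, 2015). The closest result to ours is by Lahiry and Sur (2024); see also Tsuda and Imaizumi (2024). Lahiry and Sur treat additive models with independent uniform inputs, a short basis expansion per component, and a lasso or ridge penalty. We allow infinite-dimensional components, roughness penalties, and dependent inputs. With common factors, an additive function of the inputs need not be approximately Gaussian.

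### 1.3 Summary of contributions

- Section 2 states the assumptions and reduces trend filtering to approximate minimization of (1).
- Section 3.1 proves the oracle property whenever $d=o(n^{(2k+2)/(2k+3)})$.
- Section 3.2 gives the joint limit law at the critical order.
- Section 3.3 shows that weak dependence disappears from this law, and that the oracle property fails there.

Section 4 discusses limitations. The theorems are proved in the appendix.

## 2 Basic properties

### 2.1 Notation and assumptions

The integer $k\ge1$ and the constant $L$ are fixed. Everything else may depend on $n$. Write $J(f)=\mathrm{TV}(f^{(k)})$, and $\|\cdot\|$ for the $L_2[0,1]$ norm. Put

$$N=n^{1/(2k+3)},\qquad s=\sqrt{N/n}=N^{-(k+1)},\qquad\alpha=ds^2.$$

Thus $s$ is the univariate error rate, and the critical order is $\alpha\asymp1$.

**Assumption A (Mixture of smooth products).** The pairs $(\xi^i,X^i)$ are i.i.d., where $\xi\sim\pi$ is unobserved and takes values in an arbitrary space. Given $\xi$, the coordinates $X_j$ are independent, with densities $q_j^\xi\ge1/L$ satisfying $\|q_j^\xi\|_{C^{k+2}}\le L$.

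Neither $\pi$ nor the dimension of $\xi$ is restricted. Latent class, factor, and hidden Markov models with such conditional densities are included. We write $q_j$ and $q_{jl}$ for the univariate and bivariate marginal densities.

**Assumption B (Sub-Gaussian errors).** The errors are i.i.d. and independent of the pairs $(\xi^i,X^i)$. They have mean zero, variance $\sigma^2\ge1/L$, and sub-Gaussian norm at most $L$.

**Assumption C (Convex roughness penalties).** Each $p_j(\delta)=P_j(f_{0j}+\delta)/N\in[0,\infty]$ is convex, lower semicontinuous in sup norm, and unchanged by adding constants. Moreover $p_j(0)\le L$, $p_j(\delta)\ge J(\delta)/L-L$, and

$$p_j(\delta+\phi)\le p_j(\delta)+L\|\phi^{(k+1)}\|\,(1+p_j(\delta))\quad\text{whenever }\|\phi^{(k+1)}\|\le1.$$

With the usual tuning $\lambda_j\asymp N$, this holds for $P_j=\lambda_jJ$ if $\max_jJ(f_{0j})=O(1)$. It holds for the smoothing spline penalty $\lambda_j\|f^{(k+1)}\|^2$ if $\max_j\|f_{0j}^{(k+1)}\|=O(1)$.

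### 2.2 Near-minimizers and trend filtering

Write $\delta_j=f_j-f_{0j}$ and $\Delta(x)=\sum_j\delta_j(x_j)$, and let $\|\cdot\|_n$ be the empirical norm. After shifting $\mu$ by $\mu_0$ and dividing by $n$, the criterion is

$$F(\mu,\delta)=\tfrac12\|\epsilon-\mu-\Delta\|_n^2+p(\delta),\qquad p(\delta)=s^2\sum_jp_j(\delta_j).$$

Call an estimator a *near-minimizer* if $F(\hat\mu,\hat\delta)\le\inf F+o_P(\alpha+p(\hat\delta))$.

**Lemma 1 (Trend filtering).** *Assume A–C with $P_j=\lambda_jJ$ and $\alpha=O(1)$. For any additive trend filtering solution $\hat f$, extended by its falling factorial expansion, there is a near-minimizer $\check f$ with $\sum_j\|\hat f_j-\check f_j\|_\infty=o_P(p(\check\delta))$.*

*Proof.* By the Hermite–Genocchi formula, $k!$ times the divided difference of $f$ at sorted points $x_i,\dots,x_{i+k}$ is the average of $f^{(k)}(\sum_lu_lx_{i+l})$ over $u$ in the simplex. These arguments increase with $i$, so the discrete penalty of $f$ is at most $J(f)$. The optimal trend filtering value is therefore at most $\inf F=O_P(1)$.

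Following Tibshirani (2014), replace each knot-producing falling factorial function by the truncated power with the same knot. The result $\check f_j$ has $J(\check f_j)$ equal to the discrete penalty. Also $\|\hat f_j-\check f_j\|_\infty$ is at most a constant times $J(\check f_j)$ times the largest gap between inputs. That gap is $O_P(\log n/n)$, uniformly in $j$. Both the sum of these distances and the change in loss are thus $O_P(\log n/N)\,p(\check\delta)$. ∎

Our proofs show that near-minimizers have $p=O_P(\alpha)$. All results below therefore hold for trend filtering as well.

## 3 Limit theory

Components are identified only up to constants. We always center them so that $\int w_j\delta_j=0$. In Section 3.1 the weight is $w_j=q_j$, and afterwards it is given by (3).

### 3.1 Below the critical dimension

Let $\tilde f_j$ be the oracle estimate, obtained by applying the univariate method to $Y^i-\sum_{l\ne j}f_{0l}(X^i_l)$.

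**Theorem 1.** *Assume A–C and $\alpha\to0$. Every near-minimizer satisfies*

$$\frac1d\sum_{j=1}^d\min\big\{1,\ \|\hat f_j-\tilde f_j\|^2/s^2\big\}=o_P(1).\tag{2}$$

For fixed $d$, this gives $\|\hat f_j-\tilde f_j\|=o_P(s)$ for every $j$.

### 3.2 At the critical dimension

Given positive functions $\tau(\xi)$ and $\beta(\xi)$, put

$$w_j=\int\beta\,q_j^\xi\,d\pi,\qquad v_j=\int\beta^2\tau^2q_j^\xi\,d\pi.\tag{3}$$

Let $B_1,\dots,B_d$ be independent Brownian motions. Define $f_j^*=f_{0j}+\delta_j^*$ by the univariate problem

$$\delta_j^*=\operatorname*{argmin}_{\int w_j\delta=0}\ \frac n2\int w_j\delta^2-\sqrt n\int\delta\sqrt{v_j}\,dB_j+P_j(f_{0j}+\delta).\tag{4}$$

Stochastic integrals are defined pathwise, by integration by parts. The local risk and local leverage of this estimate are the linear functionals

$$r_j(g)=\mathbb E\int(\delta_j^*)^2g,\qquad\chi_j(g)=n^{-1/2}\,\mathbb E\int\delta_j^*\,g\,v_j^{-1/2}\,dB_j.$$

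The *state equations* are

$$\tau(\xi)^2=\sigma^2+\sum_jr_j(q_j^\xi),\qquad\frac1{\beta(\xi)}=1+\sum_j\chi_j(q_j^\xi).\tag{5}$$

A *regular solution* is a pair $\tau\ge\sigma$, $\beta$, bounded above and away from zero uniformly in $n$, that satisfies (5) up to errors tending to zero in $L_2(\pi)$.

**Theorem 2.** *Assume A–C and $\alpha\asymp1$. There is $\alpha_0=\alpha_0(k,L)>0$ such that a regular solution exists whenever $\alpha\le\alpha_0$. For any regular solution, whether or not $\alpha\le\alpha_0$, every near-minimizer has the following properties.*

*(a) The data can be coupled with $B_1,\dots,B_d$ so that, outside a set $I$ of $o_P(d)$ indices,*

$$\sum_{j\notin I}\|\hat f_j-f_j^*\|^2=o_P(1),\qquad\sum_{j\notin I}\int q_j(\hat f_j-f_{0j})^2=\int\tau^2d\pi-\sigma^2+o_P(1).$$

*(b) Let $(\xi,X)$ be a new draw, let $\hat f,f_0$ include their intercepts, and let $\zeta\sim N(0,1)$. For every bounded Lipschitz $\varphi$,*

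$$\int\Big|\mathbb E\big[\varphi(\hat f(X)-f_0(X))\mid\xi,\text{data}\big]-\mathbb E\,\varphi\big(\zeta\sqrt{\tau(\xi)^2-\sigma^2}\big)\Big|\,d\pi(\xi)=o_P(1).$$

**Remark 1 (Scale).** Lemma 4 shows that $\|f_j^*-f_{0j}\|\asymp s$. The total squared error is thus of order one, and the coupling error is negligible in comparison. Part (b) concerns the whole fit, including the components in $I$.

**Remark 2 (What dependence does).** Problem (4) is a weighted fit to white noise data with variance function $v_j/(nw_j^2)$, whereas the oracle has $\sigma^2/(nq_j)$. An observation with latent value $\xi$ acts as if it had noise level $\tau(\xi)$ and weight $\beta(\xi)$. The conditional means $\mathbb E[\delta_j(X_j)\mid\xi]$ produce all the correlation between components, yet they are absent from (5). Dependence matters only because it can place many coordinates of one observation in regions of high local risk or leverage.

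### 3.3 Weakly dependent inputs

When $\tau$ and $\beta$ are constants, $f_j^*$ is the ordinary white noise estimate with design density $q_j$, noise level $\tau$, and penalty $P_j/\beta$. Its risk is $R_j=r_j(q_j)$, and its degrees of freedom are $\mathrm{df}_j=n\beta\chi_j(q_j)$. For independent inputs, (5) becomes

$$\tau^2=\sigma^2+\sum_jR_j,\qquad\beta=1-\frac1n\sum_j\mathrm{df}_j.\tag{6}$$

**Corollary 1.** *Assume A–C, $\alpha\asymp1$, and $d^{-2}\sum_{j\ne l}\|q_{jl}-q_j\otimes q_l\|_\infty\to0$. Let $(\tau,\beta)$ be a regular solution of (6); one exists if $\alpha\le\alpha_0$. Then Theorem 2 holds with these constants, so the limit is the same as for independent inputs with the same marginals. Moreover, (2) fails.*

## 4 Discussion

For the designs considered here, penalized additive estimation reduces to univariate smoothing up to the critical dimension. Below it, the univariate problem is the oracle's. At it, the other components change the noise level and the weights through (5).

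Several cases remain open. We do not cover $k=0$, or tuning parameters of other orders. Assumption A excludes exact concurvity. For growing $d$ we allow $o(d)$ exceptional components, and we prove convergence of the prediction error in law rather than in second moment. For $\alpha>\alpha_0$, the existence of a regular solution is a hypothesis.

## A Appendix

### A.1 Preliminaries

Constants $c,C>0$ do not depend on $n$. For a function in coordinate $j$, put

$$|\delta|_*=\|\delta\|/s+J(\delta),\qquad\bar\delta(\xi)=\int\delta q_j^\xi,\qquad\delta^\circ=\delta-\bar\delta(\xi).$$

Centered functions satisfy $\mathrm{Var}(\delta(X_j)\mid\xi)\asymp\|\delta\|^2$, uniformly in $\xi$. We use four standard facts.

**(P1) Entropy** (Birman and Solomyak, 1967). The set $\{\|\delta\|\le1,\ J(\delta)\le1\}$ has sup norm entropy at most $Cx^{-1/(k+1)}$ at radius $x\le1$.

**(P2) Chaining.** Let $Z$ be a random linear functional such that $Z(\delta)$ is sub-Gaussian with parameter $\|\delta\|$. For $x\le1\le t$, Dudley's bound and (P1) give

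$$\big\|\sup\{|Z(\delta)|:\|\delta\|\le xs,\ J(\delta)\le t\}\big\|_{L_4(\mathbb P)}\le Cs\sqrt N\,x^{3/4}t^{1/4}.$$

The same holds with $\|\delta\|_\infty$ replacing $\|\delta\|$ throughout.

**(P3) Interpolation.** The Gagliardo–Nirenberg inequalities give

$$\|\delta\|_\infty\le Cs^{2/3}|\delta|_*,\qquad\|\delta'\|_{L_{4/3}}\le C\|\delta\|^{\frac k{k+1}}J(\delta)^{\frac1{k+1}}+C\|\delta\|\le CNs|\delta|_*.$$

**(P4) Splines** (de Boor, 1978). Let $\mathcal S_m$ be the splines of degree $k+1$ with $m$ equal pieces. Each $\phi\in\mathcal S_m$ has $\|\phi^{(k+1)}\|\le Cm^{k+1}\|\phi\|$. The $L_2$ distance from $g$ to $\mathcal S_m$ is at most $Cm^{-k-1/2}J(g)$, and at most $Cm^{-k-2}\|g\|_{C^{k+2}}$.

Fix $m=\lceil N^{1-1/(8k+10)}\rceil$, and let $\Pi_j$ be the $L_2(w_j)$ projection onto $\mathcal S_m$. Applying (P4) to both $\delta$ and $q_j^\xi/w_j$ gives

$$\Big|\int(\delta-\Pi_j\delta)q_j^\xi\Big|\le Cm^{-2k-5/2}J(\delta)\le Cs^2N^{-1/4}J(\delta).\tag{7}$$

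This remains small after summing over $j$. So the conditional mean of $\Delta$ is essentially determined by $O(dm)=o(n)$ parameters.

**Lemma 2.** *Let $Z$ be linear and sup norm continuous on $|\cdot|_*$-balls. Suppose $|Z(\delta)|\le t\|\delta\|/s+J(\delta)/(2L)$ for all $\delta$, where $t\ge1$. Then*

$$\frac1{2s^2}\int w_j\delta^2-Z(\delta)+p_j(\delta)\tag{8}$$

*has a unique centered minimizer $\delta$, and $|\delta|_*+p_j(\delta)\le Ct^2$. For all centered $h$,*

$$s^{-2}\int w_j\delta h-Z(h)+p_j(\delta+h)-p_j(\delta)\ge0.\tag{9}$$

*Let $\Pi'$ be the $L_2(w_j)$ projection onto $\mathcal S_{m'}$. Let $\omega(m')$ be the supremum of $Z(\phi)$ over centered $\phi\in\mathcal S_{m'}$ with $\int w_j\phi^2=s^2$. Then*

$$\big|\|\Pi'\delta\|_{L_2(w_j)}/s-\omega(m')\big|\le C(m'/N)^{k+1}(1+p_j(\delta)).\tag{10}$$

*Proof.* Any point at least as good as zero satisfies $c\|\delta\|^2/s^2+p_j(\delta)/2\le t\|\delta\|/s+C$. This gives the bound. Existence follows by compactness, and uniqueness by strict convexity. Inequality (9) is first-order optimality. For (10), take $h=\pm u\phi$ with $u\downarrow0$, and use Assumption C and (P4). ∎

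**Lemma 3.** *Let $Z_j(\delta)=N^{-1}\sum_i\epsilon^i\delta(X_j^i)$. For $1\le t\le\log n$, let $E_t$ average a function over each of $\lceil tN\rceil$ equal bins. With probability $1-O(n^{-2})$, for all $\delta$,*

$$|Z_j(E_t\delta)|\le C\sqrt t\,\|\delta\|/s,\qquad|Z_j(\delta-E_t\delta)|\le C|\delta|_*/\sqrt t.$$

*The same holds with Rademacher signs in place of the errors.*

*Proof.* Put $m'=\lceil tN\rceil$. Let $\Theta(x)=\sum_i\epsilon^i\kappa_x(X_j^i)$, where $|\kappa_x|\le1$ and $\kappa_x$ vanishes outside the bin of $x$. With the required probability, every bin has at most $Cn/m'$ points.

Given such inputs, $\|\Theta\|_{L_4}$ has mean at most $C\sqrt{n/m'}$. It is convex in the errors, with Lipschitz constant $C\sqrt{n/m'}\,(m')^{-1/4}$. Truncating the errors at $\log n$ and applying Talagrand's convex concentration inequality gives $\|\Theta\|_{L_4}\le C\sqrt{n/m'}$.

If $\kappa_x$ is the bin indicator, then $Z_j(E_t\delta)=(m'/N)\int\delta\Theta$. If $\kappa_x=1_{(x,1]}-E_t1_{(x,1]}$, then $Z_j(\delta-E_t\delta)=N^{-1}\int\delta'\Theta$. Apply Hölder's inequality and (P3). ∎

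### A.2 Proof of Theorem 1

Put $M=\log(1/\alpha)$ and $A=\alpha^{1/4}$. With probability tending to one, Lemma 3 holds for all $j$, both with $t=M$ and with a large constant $t$. Let $F_j$ be (8) with $Z=Z_j$, and let $\delta_j^\dagger$ be its minimizer. By Lemma 2 and (7),

$$|\delta_j^\dagger|_*+p_j(\delta_j^\dagger)\le C,\qquad\sup_\xi|\bar\delta_j^\dagger|\le Cse_j,$$

where $e_j=\omega_j(m)+n^{-c}$. Since $\mathbb E\,\omega_j(m)^2\le Cm/N$, we have $d^{-1}\sum_je_j^2=o_P(1)$.

It suffices to prove (2) with $f_{0j}+\delta_j^\dagger$ in place of $\tilde f_j$. The case $d=1$ of that statement then gives $\|\tilde f_j-f_{0j}-\delta_j^\dagger\|=o_P(s)$, uniformly in $j$.

**A uniform lower bound.** Put $\rho_j=\|\delta_j\|/s+p_j(\delta_j)$ and $\mathcal B=\{d^{-1}\sum_j\rho_j\le K\}$, for a large constant $K$. Let

$$\Psi(\delta)=\alpha^{-1}\big\{\min_\mu F(\mu,\delta)-\tfrac12\|\epsilon-\bar\epsilon\|_n^2\big\}.$$

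By Lemma 3, the functions $\Delta$ with $\delta\in\mathcal B$ have Rademacher complexity $O(\alpha)$. Their sample means are therefore uniformly $O_P(\alpha)$. So, uniformly on $\mathcal B$,

$$\Psi(\delta)=\frac{\|\Delta\|_n^2}{2\alpha}+\frac1d\sum_j\{p_j(\delta_j)-Z_j(\delta_j)\}+o_P(1).\tag{11}$$

Let $\ell(z)=\max_{|u|\le2A}(uz-u^2/2)\le z^2/2$. Symmetrization and contraction give $\|\Delta\|_n^2/2\ge\mathbb E\ell(\Delta)-O_P(A\alpha)$, uniformly on $\mathcal B$.

Put $\theta_j=\min(1,M/|\delta_j|_*)$, $V_j=\mathbb E(\delta_j^\circ)^2$, and $R=\sum_j\theta_j\delta_j^\circ$. Let $[z]_A$ denote clipping to $[-A,A]$. In the definition of $\ell$, choose $u=[R]_A-\mathbb E([R]_A\mid\xi)$. Then $\mathbb Eu^2\le\sum_j\theta_j^2V_j$.

By (P3), $|\theta_j\delta_j^\circ|\le A/2$ for large $n$. Conditional independence, monotonicity of clipping, and Chebyshev's inequality give

$$\mathbb E\,u\delta_j^\circ=\mathbb E\big([R]_A-[R-\theta_j\delta_j^\circ]_A\big)\delta_j^\circ\ge\theta_jV_j(1-CM^2\alpha/A^2).$$

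On $\mathcal B$ we have $\sum_j\theta_jV_j\le CM\alpha$. Hence

$$\frac{\|\Delta\|_n^2}{\alpha}\ge\frac1d\sum_j\frac{\theta_jV_j}{s^2}-o_P(1).\tag{12}$$

Thus $\Psi\ge d^{-1}\sum_jF_j^--o_P(1)$ on $\mathcal B$, where $F_j^-=\theta_jV_j/(2s^2)-Z_j+p_j$.

**Localizing the estimator.** With $x=\|\delta_j\|/s$, we have $F_j^-\ge c\theta_jx^2-Cx+p_j/2-C$. If $\theta_j<1$, then $c\theta_jx^2+|\delta_j|_*/(4L)\ge c'\sqrt Mx$, by the arithmetic–geometric mean inequality. In either case $F_j^-\ge c\rho_j-C$, with $c<1$ and $C$ independent of $K$.

The convex function $\Psi-cp/(2\alpha)$ is at most $L$ at zero. It is at least $cK/2-C-o_P(1)$ when $d^{-1}\sum_j\rho_j=K$. For large $K$, near-minimizers therefore lie in $\mathcal B$ with probability tending to one.

If $\theta_j=1$, expand $V_j$ around $\delta_j^\dagger$ and use (9) to get

$$F_j^-(\delta_j)\ge F_j(\delta_j^\dagger)+c\|\delta_j-\delta_j^\dagger\|^2/s^2-Ce_j^2.$$

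If $\theta_j<1$, then $\rho_j\ge cM$, so $F_j^-(\delta_j)\ge F_j(\delta_j^\dagger)+1$. It remains to show that

$$\inf\Psi\le d^{-1}\sum_jF_j(\delta_j^\dagger)+o_P(1).\tag{13}$$

**A matching upper bound.** Let $\delta_j^\sharp$ minimize (8) with $Z=Z_j\circ E_M$, over $\{\Pi_j\delta=0,\ \rho_j\le C_0\}$, for a large constant $C_0$. The point $\delta_j^\dagger-\Pi_j\delta_j^\dagger$ is feasible. Lemma 3 and Assumption C then give $F_j(\delta_j^\sharp)\le F_j(\delta_j^\dagger)+CM^{-1/2}+Ce_j$.

Given all latent values and errors, the variables $\delta_j^\sharp(X_j^i)$ are independent across $j$. To bound their conditional means, delete observation $i$ from $Z_j$. The new minimizer has conditional mean $O(s^2)$ at $X_j^i$, by (7).

By strong convexity, the change $h$ in the minimizer satisfies $\|h\|\le Cs^2|\epsilon^i|\sqrt{M/N}$. It depends on $X_j^i$ only through its bin. So the conditional mean of $h(X_j^i)$ is at most $C\sqrt{MN}\|h\|\le CMs^2|\epsilon^i|$ in absolute value. Consequently,

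$$\mathbb E\|\Delta^\sharp\|_n^2\le\sum_j\mathbb E\|\delta_j^\sharp\|_n^2+CM^2\alpha^2\le\sum_j\mathbb E\int q_j(\delta_j^\sharp)^2+o(\alpha).$$

The last step uses contraction, (P3), and Lemma 3, at a cost of $Cs^{2/3}s^2$ per coordinate.

Now $\alpha^{-1}\{\|\Delta^\sharp\|_n^2-\sum_j\int q_j(\delta_j^\sharp)^2\}$ is bounded below by a constant and has mean at most $o(1)$. By (7) and (12), it is at least $-o_P(1)$. It is therefore $o_P(1)$, and (11) gives (13). ∎

### A.3 Preliminaries for the proof of Theorem 2

From now on $M=\log\log n$, and constants may depend on a large fixed $K$. Write $\|\cdot\|_\pi$ for the $L_2(\pi)$ norm, and put

$$b=\beta\tau,\qquad\chi(\xi)=\sum_j\chi_j(q_j^\xi),\qquad\Sigma_\xi(\delta,\delta')=\sum_j\mathrm{Cov}\big(\delta_j(X_j),\delta_j'(X_j)\mid\xi\big).$$

Abbreviate $\Sigma_\xi(\delta)=\Sigma_\xi(\delta,\delta)$. The second state equation gives $\|b\chi-(\tau-b)\|_\pi\to0$.

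Let $W_j$ be independent Gaussian white noises with intensities $\pi(d\xi)q_j^\xi(x)dx$. Take $B_j(x)=W_j(bv_j^{-1/2}1_{[0,x]})$, so that the stochastic integral in (4) is $W_j(b\delta)$. For a bounded function $a(\xi)$, set $H(a,\delta)=n^{-1/2}\sum_jW_j(a\delta_j^\circ)$. In $L_4(\mathbb P)$,

$$\sup_{|\delta|_*\le1}\frac{|W_j(a\delta)|}{\sqrt n}=O(s^2\|a\|_\pi),\qquad\sup_{|\delta|_*\le1}\frac{|W_j(a\bar\delta)|}{\sqrt n}=O\Big(\frac{s^2\|a\|_\pi}{\sqrt N}\Big).\tag{14}$$

The first bound is (P2). The second is Cauchy–Schwarz applied to $\int\delta(x)W_j(aq_j^\xi(x))\,dx$.

**Lemma 4.** *(i) For $t\ge1$, $\mathbb P(|\delta_j^*|_*+p_j(\delta_j^*)>Ct)\le e^{-cNt}$. Also $\|\delta_j^*\|\ge cs$ with probability tending to one, and $|r_j(g)|+|\chi_j(g)|\le Cs^2\|g\|_\infty$. These statements use only the upper and lower bounds on $\beta$ and $b$.*

*(ii) Let $\delta$ be either $\delta^*$ or $(\delta_j^*-\Pi_j\delta_j^*)_j$. In $L_2(\mathbb P)$,*

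$$\sup_\xi\sum_j\bar\delta_j^2\to0,\qquad\|\sigma^2+\Sigma_\xi(\delta)-\tau^2\|_\pi\to0,\qquad H(a,\delta)=\int ab\chi\,d\pi+O(n^{-c}\|a\|_\pi).$$

*Proof.* Dividing (4) by $N$ gives (8), with $Z(\delta)=W_j(b\delta)/(s\sqrt N)$. For small $x$, (P2) and Gaussian concentration bound $|Z|$ by $1/(2L)$ on $\{\|\delta\|\le xs,\ J\le1\}$, with probability $1-e^{-cN/x^2}$. Homogeneity and Lemma 2 give the tail bound. Together with (P2), this bounds $r_j$ and $\chi_j$.

Here $N\omega(m')^2$ lies between constant multiples of a chi-squared variable with $m'+k$ degrees of freedom. Taking $m'$ to be a small multiple of $N$ in (10) gives $\|\delta_j^*\|\ge cs$.

Taking $m'=m$ and using (P4) gives $|\Pi_j\delta_j^*|_*=O(n^{-c})$ in $L_4(\mathbb P)$. With (7), this proves the first claim of (ii). With (14), it reduces the other two claims to $\delta=\delta^*$.

Up to negligible centering terms, both are then statements about sums of $d$ independent terms of size $O(s^2)$. Their fluctuations are $O(\sqrt d\,s^2)=O(s)$. The first mean is given by (5). For the second, Gaussian regression on $B_j$ gives

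$$n^{-1/2}\,\mathbb E\,W_j(a\delta_j^*)=\chi_j\Big(\int ab\,q_j^\xi\,d\pi\Big).\qquad∎$$

Let $\mathcal T$ be the set of centered $\delta$ with $\max_j|\delta_j|_*\le2M$, $\sum_j\|\delta_j\|^2\le K$, and $\sum_jJ(\delta_j)\le Kd$. The next lemma is in the spirit of the weak regularity lemma of Frieze and Kannan (1999).

**Lemma 5.** *The latent space can be partitioned into $n^{o(1)}$ classes $\nu$, on each of which $b$ and $\tau$ vary by at most $M^{-2}$, such that the class averages $\Sigma_\nu$ of $\Sigma_\xi$ satisfy*

$$\sup_{\delta,\delta'\in\mathcal T}\|\Sigma_\xi(\delta,\delta')-\Sigma_{\nu(\xi)}(\delta,\delta')\|_\pi\le C/M.$$

*Proof.* Let $\Gamma(\xi)=(q_j^\xi\otimes q_j^\xi)_j$, an element of the direct sum of $d$ copies of the Sobolev space $H^2([0,1]^2)$. Its norm is at most $C\sqrt d$. Since $H^2$ embeds in the continuous functions, $\Sigma_\xi(\delta,\delta')$ is a linear functional of $\Gamma(\xi)$, of norm at most

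$$C\Big(\sum_j\|\delta_j\|^2\|\delta_j'\|^2\Big)^{1/2}\le CM^2/\sqrt d.$$

The second moment operator of $\Gamma$ has trace at most $Cd$. Projecting onto its top $\lceil M^6\rceil$ eigenvectors therefore changes any such functional by at most $C/M$ in $L_2(\pi)$. Partition the projected ball into $\exp(O(M^6\log M))$ sets of diameter $\sqrt d/M^3$, and refine by the values of $b$ and $\tau$. Class averaging is the best class-constant approximation. ∎

Discard null classes. Let $\pi_\nu$ be the probability of class $\nu$, let $n_\nu$ be its sample count, and let $b_\nu,\tau_\nu$ be values of $b,\tau$ on it. Define $R_i(\delta)=\sum_j\delta_j^\circ(\xi^i,X_j^i)$. Given the sample, let the $G_i$ be independent centered linear Gaussian processes with covariances $\Sigma_{\nu(\xi^i)}$.

Let $\mathcal A$ be the set of $(\mu,\delta)$ with $|\mu|\le n^2$, $\max_j\|\delta_j\|\le n^2$, and $\sum_jJ(\delta_j)\le Kd$. For $0<\eta\le1$, divide $\mathcal A$ into *cells* by recording the following.

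1. The least power of two $t_j\ge1+J(\delta_j)$, for each $j$. This gives $e^{o(n)}$ possibilities.
2. The function $\mu+\sum_j\bar\delta_j$, to sup norm diameter $\eta$. By (7), this gives $e^{O(dm\log n)}=e^{o(n)}$ possibilities.
3. Each $\delta_j$, to sup norm diameter $\eta s$. By (P1), this gives at most $\exp(CN\sqrt{t_j/\eta})$ possibilities for coordinate $j$.

Since $\sum_jt_j\le Cd$, there are at most $e^{C_\eta n}$ cells.

**Lemma 6.** *Over all $h$ with $\max_j\|h_j\|_\infty\le\eta s$ and $\sum_jJ(h_j)\le3Kd$,*

$$\mathbb E\sup_h\frac1n\sum_i|R_i(h)|\le C\eta^{3/4}.$$

*The same holds for $G_i$.*

*Proof.* For each $h$, $\mathbb E|R_i(h)|\le\eta\sqrt\alpha$. By symmetrization and contraction, it remains to bound $n^{-1/2}\sum_j|U_j(h_j)|$. Here $U_j$ is $n^{-1/2}$ times the Rademacher-weighted sum of the $j$th summands of the rows. It is sub-Gaussian for the sup norm. Put

$$\Xi_j=\sum_{l\ge0}2^{-l/2}\sup\{|U_j(h)|:\|h\|_\infty\le\eta s,\ J(h)\le2^l\}.$$

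By (P2), $\Xi_j$ has $L_2$ norm at most $Cs\sqrt N\eta^{3/4}$. Also $|U_j(h_j)|\le\Xi_j\sqrt{2+2J(h_j)}$. Cauchy–Schwarz gives the bound $C\alpha\eta^{3/4}$. ∎

Let $\mathcal A_0\subset\mathcal A$ be the set on which

$$\Lambda(\delta)=\sum_{j:\,J(\delta_j)\le M}\min(\|\delta_j\|,Ms)^2\le K.$$

**Lemma 7.** *For every $\varepsilon>0$ there is $K$ such that, for large $n$, the near-minimizer lies in $\mathcal A_0$ with probability at least $1-\varepsilon$.*

*Proof.* Comparison with zero shows that the loss is $O_P(1)$ and that $\sum_jJ(\hat\delta_j)=O_P(d)$. Each $\hat\delta_j$ is within $J(\hat\delta_j)$ of a polynomial of degree $k$ in sup norm. The polynomial part of $\hat\mu+\hat\Delta$ thus has empirical norm $O_P(d)$.

The features $1$ and $X_j^l-\mathbb EX_j^l$, $1\le l\le k$, have total squared norm $O(d)$. By conditional independence, their population Gram matrix is bounded below. Since $n/d\gg\log d$, the matrix Chernoff bound gives the same for the sample Gram matrix. So the estimator lies in $\mathcal A$ with high probability, for some constant $K=K_1$.

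Take the cells for $K_1$ and $\eta=1$. In each cell meeting $\{\Lambda>K_2\}$, choose a representative in that set. Suppose the estimator has $\Lambda>K_2$. By Lemma 6, outside an event of small probability, half the residuals at its representative lie in $[-t,t]$. Here $t$ is a constant independent of $K_2$.

Esseen's (1968) inequality states that, for independent $Z_j$ with independent copies $Z_j'$,

$$\sup_a\mathbb P\Big(\Big|\sum_jZ_j-a\Big|\le t\Big)\le Ct\Big(\sum_j\mathbb E\min\{(Z_j-Z_j')^2,t^2\}\Big)^{-1/2}.$$

Apply it given $\xi$, with $Z_j=\delta_j(X_j)$. If $J(\delta_j)\le M$, shrinking $\delta_j$ to norm at most $Ms$ makes its sup norm $o(1)$, by (P3). The sum on the right is therefore at least $c\Lambda(\delta)$.

A given representative thus has half its residuals in $[-t,t]$ with probability at most $2^n(Ct/\sqrt{K_2})^{n/2}$. For large $K_2$, this beats the number of cells. Take $K=\max(K_1,K_2)$. ∎

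Put $\ell(z)=[z]_A^2/2$, where $A$ is now a large constant. The next proof uses the replacement method of Montanari and Saeed (2022). Dandi et al. (2023) give a version for mixtures.

**Lemma 8.** *Fix $I\subset\{1,\dots,d\}$ and a function $g(\xi,X_I)$, and put $y=\epsilon-g$. Let $S\subset\mathcal T$ consist of points that vanish on $I$ and have finite penalty, with $\log|S|=O(n)$. Then*

$$\mathbb E\min_{\delta\in S}\Big\{\frac1n\sum_i\ell(y^i-R_i(\delta))+p(\delta)\Big\}$$

*changes by $o(1)$ when the $R_i$ are replaced by the $G_i$, uniformly in $I,g,S$.*

*Proof.* Replace the minimum by $-(\theta n)^{-1}\log\sum_S\exp(-\theta n\{\cdots\})$, at a cost $O(1/\theta)$. Exchange the rows one at a time. It suffices to show that $\mathbb E\log\langle e^{-\theta\ell(y-R(\delta))}\rangle$ changes by $o(1)$, uniformly over probability averages $\langle\cdot\rangle$ on $S$ independent of the row.

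The argument of the logarithm lies in $[e^{-\theta A^2/2},1]$. By polynomial approximation, it suffices to compare $\mathbb E\prod_{a\le l}e^{-\theta\ell(y-R(\delta^a))}$ with its Gaussian version, for fixed $l$ and arbitrary $\delta^a\in S$.

Given $(\xi,X_I,\epsilon)$, the vector $(R(\delta^a))_a$ is a sum of independent centered vectors of size $O(Ms^{2/3})=o(1)$. Its covariance entries $\Sigma_\xi(\delta^a,\delta^{a'})$ are bounded. The test function is bounded and Lipschitz, uniformly in $y$. Lindeberg's theorem and Lemma 5 give the comparison. Finally let $\theta\to\infty$. ∎

We also use Gordon's (1985) inequality. Let $U_{tu}$ and $V_{tu}$ be centered Gaussian processes. Suppose the covariance of $U$ is at least that of $V$, with equality when the first indices agree. Then, for deterministic $\psi$,

$$\mathbb E\min_t\max_u(U+\psi)\ge\mathbb E\min_t\max_u(V+\psi).$$

Its use in regression goes back to Stojnic (2013) and Thrampoulidis, Oymak and Hassibi (2015). The form with several classes appears in Akhtiamov et al. (2024).

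Condition on the sample. Write $u_\nu$ for the subvector of $u\in\mathbb R^n$ in class $\nu$, and $|\cdot|$ for the Euclidean norm. Put $\|\delta\|_\nu^2=\Sigma_\nu(\delta)$ and $H_\nu(\delta)=\sqrt{n/\pi_\nu}\,H(1_\nu,\delta)$. The $H_\nu$ are independent, with covariances $\Sigma_\nu$. With independent standard Gaussian vectors $\zeta_\nu$ and scalars $\zeta'_\nu$, take

$$U=-\sum_iu_iG_i(\delta)+\sum_\nu\zeta'_\nu|u_\nu|\|\delta\|_\nu,\qquad V=-\sum_\nu\big\{\|\delta\|_\nu\langle u_\nu,\zeta_\nu\rangle+|u_\nu|H_\nu(\delta)\big\}.\tag{15}$$

Their covariances differ by

$$\sum_\nu\big(|u_\nu||u'_\nu|-\langle u_\nu,u'_\nu\rangle\big)\big(\|\delta\|_\nu\|\delta'\|_\nu-\Sigma_\nu(\delta,\delta')\big)\ge0.$$

This vanishes if $u=u'$ or $\delta=\delta'$. So Gordon's inequality applies to $\min_\delta\max_u$, and with the direction reversed to $\max_u\min_\delta$. For $|u|=O(\sqrt n)$, the second sum in $U$ is $o(n)$ uniformly on $\mathcal T$.

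### A.4 Proof of Theorem 2

For $(\mu,\delta)\in\mathcal A_0$, let $I$ contain the indices with $J(\delta_j)>M$ or $\|\delta_j\|>Ms$. Then $|I|\le Cd/M$. Let $\delta^\flat\in\mathcal T$ be $\delta$ with those components set to zero, and put

$$g=\mu+\sum_j\bar\delta_j+\sum_{j\in I}\delta_j^\circ,\qquad\gamma=\mathbb E\min(g^2,1),\qquad D^2=\sum_j\|\delta_j^\flat-\delta_j^*\|^2.$$

Thus $\mu+\Delta=g+R(\delta^\flat)$. With $\Phi=\frac12\int b^2d\pi+\mathbb E\,p(\delta^*)$, we prove two bounds:

$$\inf_EF\ge\Phi+c\,\mathbb E\inf_E\min(D^2+\gamma,1)-o_P(1),\tag{16}$$

$$\mathbb E\inf F\le\Phi+o(1).\tag{17}$$

The first holds for any deterministic sequence of nonempty sets $E\subset\mathcal A_0$. Throughout, we let $n\to\infty$, then $\eta\to0$, then $A\to\infty$.

**Removing the exceptional part.** Refine the cells by $I$. Form *coarse cells* by forgetting item 3 for $j\notin I$. Since $\sum_{j\in I}\sqrt{t_j}\le\sqrt{Cd|I|}=o(d)$, there are only $e^{o(n)}$ coarse cells.

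Discard points of infinite penalty. In each cell meeting $E$, choose a point of $E$ whose penalty is within $\eta$ of the infimum there. For each coarse cell, let $S$ collect the parts $\delta^\flat$ of its chosen points, and fix the function $g$ of one of them. Within a coarse cell, $\gamma$ varies by $O(\eta)$.

Let $T$ be the minimum in Lemma 8 for this $S$ and $g$. We have $z^2/2\ge\ell(z)$, and $p(\delta^\flat)\le p(\delta)+o(1)$. Lemma 6 therefore gives

$$\inf_EF\ge\min_{\text{coarse cells}}T-O_P(A\eta^{3/4})-o(1).$$

Changing one observation changes $T$ by at most $A^2/(2n)$. By McDiarmid's inequality and a union bound, every $T$ is within $o_P(1)$ of its mean, simultaneously. By Lemma 8, that mean may be computed with Gaussian rows.

**Applying the Gaussian comparison.** Put $\varrho_\nu=b_\nu\sqrt{n_\nu}$. Use $x^2/2\ge\varrho x-\varrho^2/2$, and note that $z=G(\delta)$ is allowed below. This shows that $\sum_i\ell(y^i-G_i(\delta))$ is at least

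$$\inf_z\max_{|u_\nu|=\varrho_\nu}\sum_\nu\Big\{\varrho_\nu\big|[y_\nu-z_\nu]_A\big|+\langle u_\nu,z_\nu-G_\nu(\delta)\rangle-\varrho_\nu^2/2\Big\}.$$

Apply (15), with first index $(\delta,z)$. Maximize over $u$, and use the triangle inequality and the fact that clipping is 1-Lipschitz. We obtain

$$\mathbb ET\ge\mathbb E\min_S\Big\{\frac1n\sum_\nu\Big(\varrho_\nu\big|[y_\nu-\|\delta\|_\nu\zeta_\nu]_A\big|-\varrho_\nu H_\nu(\delta)-\frac{\varrho_\nu^2}2\Big)+p(\delta)\Big\}-o(1).$$

For bounded $t$, any real $g$, and large $A$,

$$\mathbb E[\epsilon-g-t\zeta]_A^2\ge\sigma^2+t^2+\min(g^2,1)-C/A^2.$$

When $|g|\le A/2$, this follows from the fourth moment bound on $\epsilon-t\zeta$. Otherwise the left side is at least $cA^2$.

In each class, $n_\nu/n$ and $n^{-1}|[y_\nu-t\zeta_\nu]_A|^2$ are within $O(n^{-1/2})$ of their means, in expectation and uniformly over bounded $t$. These errors, and their square roots, can be summed over $n^{o(1)}$ classes. By (14), replacing $b_\nu$ by $b$ costs $O(1/M)$. Concavity of the square root now gives

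$$\mathbb ET\ge\mathbb E\min_S\mathcal L(\delta)+c\gamma-C/A^2-o(1),$$

where

$$\mathcal L(\delta)=\int\Big(b\sqrt{\sigma^2+\Sigma_\xi(\delta)}-\frac{b^2}2\Big)d\pi-H(b,\delta)+p(\delta).$$

**Using strong convexity.** Let $\Omega$ be the event that $|\delta_j^*|_*+p_j(\delta_j^*)\le C$ for all $j$. Its complement has probability at most $de^{-cN}$ and contributes negligibly. On $\Omega$, we have $\delta^*\in\mathcal T$ for large $K$.

The second derivative of $\sqrt{\sigma^2+\Sigma_\xi(\delta)}$ in direction $h$ is at least $\sigma^2\Sigma_\xi(h)/(\sigma^2+\Sigma_\xi(\delta))^{3/2}$. On $\mathcal T$, this is at least $c\sum_j\|h_j\|^2$. By Lemma 4(ii), for $h=\delta-\delta^*$, the first derivative of the integral in $\mathcal L$ at $\delta^*$ is

$$\int\frac{b\,\Sigma_\xi(\delta^*,h)}{\sqrt{\sigma^2+\Sigma_\xi(\delta^*)}}\,d\pi=\sum_j\int w_j\delta_j^*h_j+o(1).$$

The error is uniform on $\mathcal T$ and tends to zero in mean. Multiply (9) by $s^2$, sum over $j$, and use the second bound in (14). This gives

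$$\mathcal L(\delta)\ge\mathcal L(\delta^*)+c\sum_j\|\delta_j-\delta_j^*\|^2-o(1),$$

in the same sense. Finally, Lemma 4 gives

$$\mathbb E\mathcal L(\delta^*)=\int\{b\tau-b^2/2-b(\tau-b)\}\,d\pi+\mathbb E\,p(\delta^*)+o(1)=\Phi+o(1).$$

This proves (16).

**Bounding the optimal value from above.** Take $\mu=0$, and restrict to the compact convex set

$$\mathcal T'=\{\delta\in\mathcal T:\Pi_j\delta_j=0\text{ for all }j,\ p(\delta)\le K\}.$$

On this set, (7) gives $|\sum_j\bar\delta_j|\le CN^{-1/4}$, and (P3) gives $\mathbb E(\epsilon-\Delta)^4\le C$. Choose one point of $\mathcal T'$ in each cell that meets it, with penalty within $\eta$ of the infimum there.

For the minimum over these points, replace squared loss by $\ell$, one row at a time. Consider the unnormalized values with row $i$ squared, clipped, or deleted. They satisfy $T_{\rm clip}=\min(T_{\rm sq},\,T_{\rm del}+A^2/2)$. Hence $T_{\rm sq}-T_{\rm clip}$ is at most $(e^2-A^2)_+/2$, where $e$ is the residual of row $i$ at the deleted-row minimizer. That minimizer is independent of the row, so the total normalized cost is at most $C/A^2$ in expectation.

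Drop $\sum_j\bar\delta_j$, and apply Lemma 8 with $g=0$. Return to all of $\mathcal T'$ by Lemma 6, and use $\ell(z)\le z^2/2$. Up to $C/A^2+CA\eta^{3/4}+o(1)$, we find that $\mathbb E\inf F$ is at most

$$\mathbb E\min_{\delta\in\mathcal T'}\max_u\Big\{\frac{\langle u,\epsilon-G(\delta)\rangle-|u|^2/2}n+p(\delta)\Big\}.$$

Exchange minimum and maximum by the minimax theorem. The optimal $u$ is the residual vector, so $\mathbb E|u|^2=O(n)$. Apply (15) in the reverse direction.

Bound the inner minimum by its value at $\delta^\sharp=(\delta_j^*-\Pi_j\delta_j^*)_j$ on $\Omega$, and at zero otherwise. By (P4) and Assumption C, on $\Omega$ this point lies in $\mathcal T'$ and has $p(\delta^\sharp)\le p(\delta^*)+o(1)$. Maximizing over $u$ gives the bound

$$\frac1{2n}\mathbb E\sum_\nu\big(|\epsilon_\nu-\|\delta^\sharp\|_\nu\zeta_\nu|-H_\nu(\delta^\sharp)\big)_+^2+\mathbb E\,p(\delta^*)+o(1).$$

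Divide the two terms in parentheses by $\sqrt n$, and view them as vectors indexed by $\nu$. By Lemma 4(ii) and the law of large numbers, they are within $o(1)$ in mean square of $(\sqrt{\pi_\nu}\,\tau_\nu)_\nu$ and $(\sqrt{\pi_\nu}(\tau_\nu-b_\nu))_\nu$. The bound is therefore $\frac12\sum_\nu\pi_\nu b_\nu^2+\mathbb E\,p(\delta^*)+o(1)$, which proves (17).

**Constructing the coupling.** Lemma 7 and (16) give $\inf F\ge\Phi-o_P(1)$. With (17) and $F\ge0$, this yields $F(\hat\mu,\hat\delta)=\Phi+o_P(1)$. Thus, for deterministic $E\subset\mathcal A_0$,

$$\liminf_n\mathbb E\inf_E\min(D^2+\gamma,1)>0\quad\Longrightarrow\quad\mathbb P\{(\hat\mu,\hat\delta)\in E\}\to0.\tag{18}$$

Suppose the Prokhorov distance between the laws of $\hat\delta^\flat$ and $\delta^*$, in $L_2[0,1]^{\oplus d}$, does not tend to zero. Along a subsequence, there are then sets $O_n$ and $0<\varepsilon<1$ with

$$\mathbb P(\hat\delta^\flat\in O_n)>\mathbb P(\mathrm{dist}(\delta^*,O_n)<\varepsilon)+\varepsilon.$$

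In particular, $\mathbb P(\mathrm{dist}(\delta^*,O_n)\ge\varepsilon)\ge\varepsilon$. So (18) applies to $E=\mathcal A_0\cap\{\delta^\flat\in O_n\}$. With Lemma 7, this contradicts $\mathbb P(\hat\delta^\flat\in O_n)>\varepsilon$.

Strassen's theorem now gives a coupling with $\sum_j\|\hat\delta_j^\flat-\delta_j^*\|^2=o_P(1)$. It extends to the data and the Brownian motions by conditioning. Lemma 4(ii) gives the risk formula, proving (a).

For (b), evaluate the displayed integral at any point of $\mathcal A_0$, using $\mu+\Delta=g+R(\delta^\flat)$. The conditional central limit theorem bounds it by

$$C\sqrt\gamma+C\|\sigma^2+\Sigma_\xi(\delta^\flat)-\tau^2\|_\pi^{1/2}+o(1)\le C\sqrt\gamma+C\sqrt D+o_P(1),$$

uniformly on $\mathcal A_0$. Apply (18) to the set where the integral exceeds $\varepsilon$.

**Existence of a regular solution.** Consider all tuples $(w_j,v_j)_j$ obtained from (3) with $1/2\le\beta\le2$ and $\sigma^2/4\le b^2\le8\sigma^2$. They form a convex set. It is compact in $C^1$, by weak-* compactness and the Arzelà–Ascoli theorem.

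Map each tuple to the right sides of (5), and then back through (3). Strong convexity of (4) and the moment bounds in Lemma 4(i) make this map continuous. That lemma also gives $0\le\tau^2-\sigma^2\le C\alpha$ and $|\chi|\le C\alpha$, with $C=C(k,L)$. For $\alpha\le\alpha_0$ the set is mapped into itself, and Schauder's theorem gives an exact solution. ∎

### A.5 Proof of Corollary 1

Existence follows from Theorem 2, applied to the product of the marginals. By Lemma 4(i), $r_j$ and $\chi_j$ are signed measures of total variation at most $Cs^2$. For $j\ne l$, conditional independence gives

$$\mathrm{Cov}_\pi\big(r_j(q_j^\xi),r_l(q_l^\xi)\big)=(r_j\otimes r_l)(q_{jl}-q_j\otimes q_l),$$

and likewise for $\chi_j$. Since $s^2\asymp1/d$, both sums in (5) have variance tending to zero. Their means satisfy (6), so the constants form a regular solution of (5).

Lemma 4(i) also gives $\tau-\sigma\ge c$ for large $n$. Apply (10) with $m'=\lceil aN\rceil$, for a small fixed $a>0$. With probability tending to one,

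$$\|\Pi'\delta_j^*\|_{L_2(q_j)}/s\ge\tau\sqrt a-Ca^{k+1}-o(1).$$

By Theorem 2(a), the same holds for $\hat\delta_j$, for all but $o_P(d)$ indices.

If (2) held, this bound would pass to the oracles. By the case $d=1$ of Section A.2, it would then pass to the $\delta_j^\dagger$. Another use of (10) would give $\omega_j(m')\ge\tau\sqrt a-Ca^{k+1}-o(1)$ for all but $o_P(d)$ indices, where $\omega_j$ is formed from $Z_j$. But $\mathbb E\,\omega_j(m')^2=\sigma^2a+o(1)$. For small $a$, this is a contradiction. ∎

## References

- Akhtiamov, Bosch, Ghane, Varma and Hassibi (2024). A novel Gaussian min-max theorem and its applications. Preprint.
- Bayati and Montanari (2012). The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory*.
- Birman and Solomyak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*.
- Dandi, Stephan, Krzakala, Loureiro and Zdeborová (2023). Universality laws for Gaussian mixtures in generalized linear models. *NeurIPS*.
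- de Boor (1978). *A Practical Guide to Splines*. Springer.
- Esseen (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*.
- Ferrere, Gamboa and Loubes (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.
- Frieze and Kannan (1999). Quick approximation to matrices and applications. *Combinatorica*.
- Gordon (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.*
- Gregory, Mammen and Wahl (2021). Statistical inference in sparse high-dimensional additive models. *Ann. Statist.*
- Jirak, Meister and Rohde (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.
- Lahiry and Sur (2024). Universality in block dependent linear models with applications to nonparametric regression. arXiv:2401.00344.
- Mammen, Linton and Nielsen (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.*
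- Mammen and Yu (2007). Additive isotone regression. arXiv:0709.0888.
- Montanari and Saeed (2022). Universality of empirical risk minimization. *COLT*.
- Sadhanala and Tibshirani (2019). Additive models with trend filtering. *Ann. Statist.*; arXiv:1702.05037.
- Stojnic (2013). A framework to characterize performance of LASSO algorithms. Preprint.
- Tan and Zhang (2019). Doubly penalized estimation in additive regression with high-dimensional data. *Ann. Statist.*
- Thrampoulidis, Oymak and Hassibi (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT*.
- Tibshirani (2014). Adaptive piecewise polynomial estimation via trend filtering. *Ann. Statist.*
- Tsuda and Imaizumi (2024). Universality of estimators for high-dimensional linear models with block dependency. arXiv:2410.19244.
- van de Geer and Muro (2014). The additive model with different smoothness for the components. arXiv:1405.6584.
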